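# Oracle estimation of high-dimensional VARs under arbitrary hidden switching

Claude

*Autonomous unpublished manuscript*

*Abstract:* Maung (2021) obtains the oracle rate and selection consistency for sparse Markov-switching vector autoregressions (VARs) with $o(T^{1/4})$ non-zero parameters, given an initial estimate in a region where the likelihood is concave. For stable Gaussian systems in which any two regimes differ by a fixed amount in some equation, we reach both conclusions with no model for the regimes. Their number is unknown, and switching may depend on the past in any way. The number of equations, and hence of non-zero parameters, may be exponential in a power of $T$. The required signal strength has the optimal order. The estimator needs no starting value and runs in polynomial time when the rows of the parameter matrices have bounded $\ell_1$ norm. We also obtain uniformly valid confidence intervals of length $O_p(T^{-1/2})$. The main tool is a system of signed weights that replaces the unobserved regime indicators and is insensitive, to first order, to errors in the initial estimate.

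## 1. Model

The object of study is the switching VAR
$$
y_t=\sum_{j=1}^{p}A_j(S_t)y_{t-j}+\sum_{j=1}^{p}B_j(S_t)x_{t-j}+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$
Here $y_t\in\mathbb R^d$ and $x_t\in\mathbb R^{d^*}$ are observed, and the regime $S_t\in\{1,\dots,M\}$ is hidden. In regime $m$ the error has covariance $\Sigma(m)$ and precision $Q(m)=\Sigma(m)^{-1}$. The dimensions $d,d^*,p$ and the parameters may change with $T$. Let $K_T$ count all parameters and $K_T^*$ the non-zero ones.

Theorem 1 of Maung (2021) states that a SCAD-penalized likelihood estimator has error $O_p(\sqrt{K_T^*/T})$ and finds the true support with probability tending to one. It requires $K_T^*=o(T^{1/4})$. The diagonals of the precision matrices give $K_T^*\ge Md$, so only $o(T^{1/4})$ equations are allowed. The accompanying limit distribution is pointwise, and uniform inference is left open.

The closest later result is that of Li, Safikhani and Shojaie (2022), who analyze a regularized EM algorithm with $d\gg T$. They assume Markov regimes, $N(0,\sigma^2I)$ errors, and a starting value in a neighborhood on which the population EM map contracts. Their error bound grows with the total number of non-zero coefficients. Chavez-Martinez et al. (2023) also study penalized likelihood under Markov switching. Without a switching model, Hojjatinia, Lagoa and Dabbene (2018) obtain consistency for autoregressions of fixed dimension observed with noise, building on Vidal et al. (2003).

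We prove both conclusions of Maung's theorem for a new estimator. Let $k$ bound the number of non-zero entries in a single row of the parameter matrices, and let $\ell=\log\{p(d+d^*)T\}$. For bounded lag order and bounded row $\ell_1$ norms, the comparison is as follows.

| | Maung (2021) | This paper |
|---|---|---|
| Regimes | Markov chain, $M$ known | any process with recurring regimes, $M$ estimated |
| Size | $K_T^*=o(T^{1/4})$ and $K_T=o(T)$ | $k\ell^{3/2}=o(\sqrt T)$, allowing $K_T^*\gg T$ |
| Smallest signal | $\gg\sqrt{K_T/T}$ | $\ge C\sqrt{\ell/T}$ |
| Initial estimate | assumed to lie in a concave region | constructed in polynomial time |
| Inference | pointwise | uniform |

The two sets of assumptions are not nested. We use no condition on the likelihood or the information matrix. We do assume Gaussian shocks, stability, and a difference between regimes that is visible in individual equations. Proposition 2 shows that this last condition cannot be replaced by separation of the full parameter vectors. The difference may be small and confined to one equation, so the regimes themselves need not be recoverable.

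Several ingredients have precedents. Signed weights that isolate a mixture component are the sWeights of Pivk and Le Diberder (2005), generalized by Dembinski et al. (2021). Orthogonalization against derivatives of a density is used by Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024). Our initial search uses pairwise tests on a net, in the manner of Birgé (1983). Debiasing with predictable weights goes back to Deshpande et al. (2018, 2023), and sign instruments to So and Shin (1999). Our correction for precision matrices follows Janková and van de Geer (2015). The contribution here is to construct orthogonal regime weights from a bounded number of equations under an unknown switching rule, and to show that they suffice for oracle estimation of the whole system.

Section 2 introduces the weights and Section 3 the algorithm. Section 4 states the results and Section 5 concludes. The proofs are in the appendix.

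## 2. Problem formulation

### 2.1 Notation and sparsity

Put $W_t=(y_t^\top,x_t^\top)^\top$ and $z_t=(W_{t-1}^\top,\dots,W_{t-p}^\top)^\top\in\mathbb R^D$. Then (1) reads $y_t=\Phi(S_t)z_t+\varepsilon_t$. We write $\Phi_i(m)$ for the $i$th row of $\Phi(m)$ and $q_i(m)$ for the $i$th column of $Q(m)$. The vector $\phi^*$ lists the entries of all $\Phi(m)$ and the upper triangles of all $Q(m)$. Its support is $\mathcal S_0$, and from now on $K_T^*=|\mathcal S_0|$. Set
$$\ell=\log(DT),\qquad \delta=\sqrt{k\ell/T}.$$

An integer $L\ge2$ is fixed throughout. Constants $c,C>0$ depend only on $L$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean or spectral, $e_j$ is a coordinate vector, and $\mathcal U_s$ is the set of $s$-sparse unit vectors. For a vector $a$ and a matrix $E$, let
$$\|a\|_{(k)}=\sup_{u\in\mathcal U_k}|u^\top a|,\qquad \|E\|_{(k)}=\sup_{u,v\in\mathcal U_k}|u^\top Ev|.$$
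We take $T$ even and split the sample into its first and second halves. The symbol $\langle f\rangle$ denotes the average of $f_t$ over the half under discussion.

### 2.2 Regime weights

A *block* $H$ is a set of $n=\min(d,L^2)$ equations. Let $\mathcal V$ be the set of symmetric $n\times n$ matrices with eigenvalues in $[1/L,L]$.

A *component* is a pair $(B,V)$, where $B\in\mathbb R^{n\times D}$ has $k$-sparse rows and $V\in\mathcal V$. The distance between components is $\|B-B'\|_F+\|V-V'\|_F$. A *candidate* $\beta$ is a list of at most $L$ components, and $\|\beta-\beta'\|$ is the largest distance between corresponding components. The true candidate on $H$ is $\beta^*=(\Phi_H(m),\Sigma_{HH}(m))_{m\le M}$. The *separation* of $H$ is the smallest distance between two components of $\beta^*$.

For $\vartheta=(\mu,V)\in\mathbb R^n\times\mathcal V$, let $E_\vartheta$ be expectation under $Y\sim N(\mu,V)$, and use the norm $|\vartheta|=\|\mu\|+\|V\|_F$. For a list $\theta=(\vartheta_m)_m$, put $|\theta|=\max_m|\vartheta_m|$. At date $t$ a candidate determines the list $\theta_t(\beta)=(B_mz_t,V_m)_m$. Define
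$$\mathcal K_b=\{(\vartheta_1,\dots,\vartheta_M):\ \|\mu_m\|\le b,\ |\vartheta_m-\vartheta_l|\ge1/b\text{ for }m\ne l\}.$$

Given $b$ and $r$, Lemma 3 constructs bounded Lipschitz functions $w_m(y;\theta)$ and $h(\theta)\in[0,1]$, with $h=1$ on $\mathcal K_b$, such that
$$
\big|E_\vartheta\big[\{w_m(Y;\theta)-h(\theta)1(l=m)\}\,f(Y-\mu)\big]\big|\le C|\vartheta-\vartheta_l|^2. \tag{2}
$$
This holds for all $\theta$, $l$, $m$ and $\vartheta=(\mu,V)$, and for every polynomial $f$ of degree at most $r$ with coefficients bounded by one. Inside low-order moments, $w_m$ therefore acts as $h$ times the indicator of regime $m$. No regime probabilities are involved, and an error in $\theta$ enters only through its square.

For transition probabilities we also use polynomials $g_m(y;\theta)$ and $h^\circ(\theta)\ge0$ from Lemma 3. They satisfy $h^\circ\ge c$ on $\mathcal K_b$ and
$$
|E_\vartheta g_m(Y;\theta)-h^\circ(\theta)1(l=m)|\le C(1+|\theta|+|\vartheta|)^C|\vartheta-\vartheta_l|^2. \tag{3}
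$$
We take $r=\max(2,\deg h^\circ)$.

## 3. Algorithm for Gaussian errors

### 3.1 The initial estimator

This stage uses the first half of the sample and two subroutines.

*Sparse fitting.* Given a symmetric matrix $\Gamma$ and a vector $s$, let $a^J$ be the vector supported on $J$ that solves $(s-\Gamma a^J)_J=0$. The routine $\mathrm{FIT}(\Gamma,s)$ starts at $a=0$ and repeats the following round $\lceil\log_2T\rceil$ times. Set $J=\operatorname{supp}a$. Then, $N_0k$ times in succession, add to $J$ an index maximizing $|(s-\Gamma a^J)_j|$. Finally, let $a$ retain the $k$ entries of $a^J$ that are largest in absolute value.

*Testing a candidate.* Put $\operatorname{dist}(\vartheta,\theta)=\min\{1,\min_j|\vartheta-\vartheta_j|\}$. For lists $\theta,\theta'$ whose means have norm at most $b_0$, Lemma 5 provides uniformly bounded functions $G$ with
$$
|E_\vartheta G(Y;\theta,\theta')-\operatorname{dist}(\vartheta,\theta)|<\tau\quad\text{for every entry }\vartheta\text{ of }\theta\text{ or }\theta'. \tag{4}
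$$
For other lists set $G=0$. A candidate $\beta$ in a finite grid is *accepted* on $H$ if
$$\langle G(y_{t,H};\theta_t(\beta),\theta_t(\beta'))\rangle\le3\tau\quad\text{for all }\beta'\text{ in the grid}.$$
The level $\tau$ and the grid are determined by a target accuracy $\eta$.

**Step 1.** Run the test at accuracy $1/(3L)$. Let $\hat M$ be the least $m$ for which every block has an accepted candidate with $m$ components. Choose a block $H$ that has none with $\hat M-1$ components.

**Step 2.** Run the test on $H$ at a smaller constant accuracy $\eta_0$. Let $\beta$ be an accepted candidate with $\hat M$ components.

**Step 3.** Repeat the following update $\lceil\log_2T\rceil+1$ times. For each $m$, set $w_t=w_m(y_{t,H};\theta_t(\beta))$ and compute
$$
\tilde\Phi_i(m)^\top=\mathrm{FIT}(\langle wzz^\top\rangle,\langle wzy_i\rangle),\qquad
\tilde\omega_t=y_t-\tilde\Phi(m)z_t,\qquad
\tilde\Sigma(m)=\frac{\langle w\tilde\omega\tilde\omega^\top\rangle}{\langle w\rangle}.
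$$
The $m$th component of the new $\beta$ consists of $\tilde\Phi_H(m)$ and the Frobenius projection of $\tilde\Sigma_{HH}(m)$ on $\mathcal V$. Call the final candidate $\tilde\beta$, and put $\tilde q_i(m)=\mathrm{FIT}(\tilde\Sigma(m),e_i)$.

### 3.2 The final estimator

This stage uses the second half. Fix $m$, suppress it in the notation, and set $w_t=w_m(y_{t,H};\theta_t(\tilde\beta))$.

**Step 4.** For each regressor $j$, let $\mathcal A_j=\{0\}\cup\{\pm e_l:l\ne j\}$. Construct recursively
$$
\iota_{t}=\operatorname{sign}(z_{tj}-\gamma_t^\top z_t)\in\{-1,1\},\qquad
\gamma_t=\rho\,\frac{\sum_{u\in\mathcal A_j}u\exp(\sqrt{p/T}\,u^\top I_t)}{\sum_{u\in\mathcal A_j}\exp(\sqrt{p/T}\,u^\top I_t)}.
$$
Here $I_t$ is the sum of $w_s\iota_sz_s$ over $T/2<s<t$ with $s\equiv t\pmod{p+1}$.

**Step 5.** With $\iota$ the instrument for regressor $j$, set
$$
\check\Phi_{ij}=\tilde\Phi_{ij}+\frac{\langle w\iota\tilde\omega_i\rangle}{\langle w\iota z_j\rangle},\qquad
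\check Q_{ij}=\tilde q_i^\top e_j+\tilde q_j^\top e_i-\frac{\langle w(\tilde q_i^\top\tilde\omega)(\tilde q_j^\top\tilde\omega)\rangle}{\langle w\rangle}.
$$

**Step 6.** Apply the SCAD thresholding rule of Fan and Li (2001) to each of these entries. The rule sets an entry of size at most $\lambda$ to zero, leaves one of size above $3.7\lambda$ unchanged, and moves none by more than $\lambda$. The result is $\hat\phi$, with support $\hat{\mathcal S}$.

If the regimes are Markov, we also compute
$$
\hat p_{m\to l}=\frac{\sum_{T/2<t<T}w_t\,g_l(y_{t+1,H};\theta_{t+1}(\tilde\beta))}{\sum_{T/2<t<T}w_t\,h^\circ(\theta_{t+1}(\tilde\beta))}
$$
and project each row on the probability simplex. Any quantity that is undefined is set to zero.

### 3.3 Tuning parameters

We take
$$\lambda=C_*\sqrt{\ell/T},\qquad \rho=c_*\sqrt{T/p}\,/\ell .$$
The constants $C_*,c_*,b,b_0,N_0,\eta_0$ depend only on $L$ and are fixed in the proofs. Apart from the data and $p$, the algorithm needs only the bounds $L,k,R$ in the conditions below.

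## 4. Asymptotic theory

Every result holds along any sequence of models that satisfies its conditions. Regime labels are matched by a single permutation, common to all equations. The abbreviation *whp* means with probability tending to one.

### 4.1 Regularity conditions

**(A1)** There is a filtration $(\mathcal F_t)$ such that $W_t$ is $\mathcal F_t$-measurable, $S_t$ is $\mathcal F_{t-1}$-measurable, and $\varepsilon_t\mid\mathcal F_{t-1}\sim N(0,\Sigma(S_t))$.

**(A2)** We have $2\le M\le L$ and $\|\Phi(m)\|\le L$, and the eigenvalues of $\Sigma(m)$ lie in $[1/L,L]$. Every row of $\Phi(m)$ and $Q(m)$ is $k$-sparse with $\ell_1$ norm at most $R$, where $R\ge1$.

**(A3)** (i) Whp, every regime occupies at least a fraction $1/L$ of each half of the sample. (ii) For $m\ne l$,
$$\max_i\|\Phi_i(m)-\Phi_i(l)\|\ge1/L\quad\text{or}\quad\max_{i,j}|\Sigma_{ij}(m)-\Sigma_{ij}(l)|\ge1/L.$$

**(A4)** One of the following holds.

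(i) *Arbitrary switching.* We have $p\le L$, $\sup_tE\|W_t\|<\infty$, and for all integers $t\le T$,
$$W_t=\sum_{j=1}^pC_j(S_t)W_{t-j}+\Omega(S_t)^{1/2}\xi_t.$$
Here $\xi_t\sim N(0,I)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, and $\Omega(m)$ has eigenvalues in $[1/L,L]$. Every product of $s$ companion matrices of this system has norm at most $Le^{-s/L}$.

(ii) *Exogenous switching, any lag order.* The field $\mathcal F_t$ is generated by the entire regime path and $W_{1-p},\dots,W_t$. Given the path, $(W_{1-p},\dots,W_T)$ is centered Gaussian, and its covariance has eigenvalues in $[1/L,L]$.

**(A5)** $(p\sqrt\ell+R^2)\,k\ell=o(\sqrt T)$.

**(A6)** $\min_{j\in\mathcal S_0}|\phi_j^*|\ge5\lambda$.

**Remarks.** The filtration is not observed and may contain outside randomness. Thus (A1) covers Markov and semi-Markov chains, time-varying transition probabilities, and threshold rules with an unknown threshold variable. It excludes dependence of $S_t$ on the current shock. Condition (A3)(i) holds, for large $L$, for any fixed irreducible chain, but it excludes a regime confined to one half of the sample.

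For a VAR(1) without $x_t$, (A4)(i) holds when $\max_m\|A_1(m)\|$ is bounded away from one, as in Li et al. (2022). For a path independent of the shocks and any $p$, the system in (A4)(i) satisfies (A4)(ii), with a larger $L$, if $\sum_j\max_m\|C_j(m)\|$ is bounded away from one.

One can always take $R=L\sqrt k$. For bounded $p$, $k$ and $R$, (A5) permits $\log d=o(T^{1/3})$. For bounded $p$ and $R$ and polynomial $D$, it permits $k=o(\sqrt T/\log^{3/2}T)$ in every equation.

### 4.2 Asymptotic results

We begin with the initial estimator.

**Proposition 1.** *Under (A1)–(A5), whp $\hat M=M$, the chosen block has separation at least $c$, and*
$$\|\tilde\beta-\beta^*\|+\max_{i,m}\|\tilde\Phi_i(m)-\Phi_i(m)\|+\max_{i,m}\|\tilde q_i(m)-q_i(m)\|\le C\delta .$$

The second stage removes the logarithm from the rate and the factor $\sqrt k$ from the entrywise error.

**Theorem 1.** *Under (A1)–(A6):*

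1. *$\|\hat\phi-\phi^*\|=O_p(\sqrt{K_T^*/T})$. More generally, $\|\hat\phi_J-\phi_J^*\|=O_p(\sqrt{|J\cap\mathcal S_0|/T})$ for every non-random set $J$ of coordinates.*
2. *$P(\hat M=M,\ \hat{\mathcal S}=\mathcal S_0)\to1$.*

*Under (A1)–(A5) alone:*

3. *Whp $\hat{\mathcal S}\subseteq\mathcal S_0$, $\|\hat\phi-\phi^*\|_\infty\le2\lambda$, and the estimated precision matrices are positive definite.*
4. *If $P(S_{t+1}=l\mid W_s,S_s,\ s\le t)=p_{S_t\to l}$, then $\hat p_{m\to l}-p_{m\to l}=O_p\{(\log 2d)^C/\sqrt T\}$.*

*The estimator requires at most $(DT)^{CR^2}$ arithmetic operations and evaluations of elementary functions.*

Since $K_T^*\ge d$, part 4 shows that the first rate in part 1 continues to hold when the transition matrix is appended to $\phi^*$, as in Maung (2021). When $K_T^*>T$, the subvector statement and part 3 still give consistency in every equation.

For inference, fix a non-random triple $(m,i,j)$ and define
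$$Z=\sqrt{T/2}\,\langle w\iota z_j\rangle\{\check\Phi_{ij}(m)-\Phi_{ij}(m)\},\qquad \hat v=\langle w^2\tilde\omega_i^2\rangle .$$

**Theorem 2.** *Under (A1)–(A5), for every $\alpha\in(0,1)$,*
$$\limsup_{T\to\infty} P\Big(Z^2>(1+\hat v)\log\frac{1+\hat v}{\alpha^2}\Big)\le\alpha .$$
*The resulting confidence interval for $\Phi_{ij}(m)$ has length $O_p(T^{-1/2})$. Under (A4)(ii), moreover, $Z/\sqrt{\hat v}\to^d N(0,1)$.*

No signal condition is imposed and the sequence of models is arbitrary, so the coverage is uniform. In particular, it includes coefficients of order $T^{-1/2}$. We do not claim the efficiency of a correctly specified maximum likelihood estimator.

The last result shows the limits of Theorem 1. An estimator is said to have a property if it has it along every admissible sequence of models.

**Proposition 2.** *Let $L$ be large, $p=1$, $d^*=0$ and $M=2$, with independent equiprobable regimes.*

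1. *If $d\ge2k$ is even, no estimator has error $o_p(\sqrt{K_T^*/T})$ under (A1)–(A6).*
2. *If $d\ge T$ and the bound in (A6) is lowered to $c\sqrt{\ell/T}$ for small $c$, no estimator is selection consistent.*
3. *If (A3)(ii) is replaced by the requirement that the Euclidean distance between the two regimes' parameter vectors tend to infinity, no estimator is selection consistent.*

## 5. Concluding remarks

In a stable Gaussian switching VAR, the oracle rate and selection at the optimal signal strength do not require a model for the regimes. The relevant measure of sparsity is the number of non-zero entries in one equation.

The results are theoretical. Some constants come from compactness arguments and the exponent in the running time is large, so the initial search is not proposed for practical use. Efficient weights, non-Gaussian shocks, and polynomial time for unbounded $R$ are not settled here.

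## Appendix A. Proofs for Section 4

Except in the proof of Proposition 2, conditions (A1)–(A5) are in force. Note that $\delta^2=o(T^{-1/2})$. We write $E_{t-1}=E(\cdot\mid\mathcal F_{t-1})$. Five lemmas come first.

**Lemma 1.** *Let $\bar z_t$ stack $z_t,\Phi(1)z_t,\dots,\Phi(M)z_t$. Fix an integer $N$ and $\kappa\in(0,1)$. The following hold with constants that do not depend on $N$ or $\kappa$.*

*(a) For a non-random unit vector $v$, the variable $v^\top z_t$ has sub-Gaussian norm at most $C$, and for $x\ge1$,*
$$P\Big\{\Big(\sum_{t=1}^T(v^\top z_t)^4\Big)^{1/4}>C(T^{1/4}+\sqrt{px})\Big\}\le e^{-x}.$$

*(b) If $v_t$ is $\mathcal F_{t-p-1}$-measurable and $\|v_t\|\ge1$, then*
$$P\{\langle1(|v_t^\top z_t|\le2c\kappa)\rangle>\kappa\}\le p\,e^{-c\kappa^2T/p}.$$

*(c) Whp $\max_t\|z_t\|_\infty\le C\sqrt\ell$, and on each half,*
$$\sup_{v\in\mathcal U_{Nk}}\langle(v^\top\bar z)^4\rangle\le C,\qquad \sup_{v\in\mathcal U_{Nk}}\langle1(|v^\top z|\le c\kappa)\rangle\le\kappa .$$

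*Proof.* (a) Under (A4)(ii), given the path, $(v^\top z_t)_t$ is centered Gaussian with variances at most $L$ and covariance norm at most $Lp$. Its $\ell_4$ norm has mean at most $CT^{1/4}$, and Gaussian concentration for Lipschitz functions applies.

Under (A4)(i), iterating the companion form gives
$$|v^\top z_t|\le U_t:=\sum_{s\ge0}\max_{u\in\mathcal B_s}|u^\top\xi_{t-s-1}|.$$
The non-random set $\mathcal B_s$ has one vector for each regime sequence of length $s+1$, and these vectors have norm at most $Ce^{-s/L}$. Hence $\|U_t\|_{L^4}\le C\sum_se^{-s/L}\sqrt{s+1}\le C$. The triangle inequality also gives $\sum_tU_t(\xi)^2\le C\sum_t\|\xi_t\|^2$. Each $U_t$ is a seminorm in $\xi$, so both $U_t$ and $(\sum_tU_t^4)^{1/4}$ are $C$-Lipschitz. Apply Gaussian concentration with the sum over $s$ truncated, and pass to the monotone limit.

(b) Under (A4)(ii), $z_t$ is Gaussian given $\mathcal F_{t-p-1}$, with covariance at least $I/L$. Under (A4)(i), it equals one of the $M^p$ vectors obtained by fixing $S_{t-p},\dots,S_{t-1}$. Given $\mathcal F_{t-p-1}$, each of these is an affine image of $(\xi_{t-p},\dots,\xi_{t-1})$. The inverse linear map is read off from the recursion and has norm at most $C$.

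In both cases $P(|v_t^\top z_t|\le u\mid\mathcal F_{t-p-1})\le Cu$. The indicator at date $t$ is $\mathcal F_{t-1}$-measurable, so Azuma's inequality applies along each residue class modulo $p$.

(c) The first bound follows from (a) and a union bound. For the second, use (a) with $x=CNk\ell$ on a $1/2$-net of the unit sphere of each support, noting that $px=o(\sqrt T)$. A seminorm on a sphere is at most twice its maximum on such a net.

For the third, apply (b) on $T^{-1}$-nets of the same spheres, which have $\exp(CNk\ell)$ points in total. By the second bound, rounding to the net changes each $v^\top z_t$ by at most $CT^{-3/4}$. ∎

**Lemma 2.** *Let $f_t$ be $\mathcal F_t$-measurable with $|f_t|\le1$. Let $X_t=\nu_t+u_t^\top\varepsilon_t$ and $X_t'=\nu_t'+u_t'^\top\varepsilon_t$, where $\nu_t,\nu'_t,u_t,u_t'$ are $\mathcal F_{t-1}$-measurable and $\|u_t\|,\|u'_t\|\le1$. Put $\zeta_t=f_tX_tX'_t-E_{t-1}f_tX_tX'_t$ and $\mathcal D=\{\langle\nu^4\rangle\le1,\ \langle\nu'^4\rangle\le1\}$. For $1\le x\le T$,*
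$$P(|\langle\zeta\rangle|>C\sqrt{x/T},\ \mathcal D)\le4e^{-x},\qquad E[\langle\zeta\rangle^21_{\mathcal D}]\le C/T .$$

*Proof.* Expand $X_tX'_t$. After multiplication by $f_t$ and centering, the term quadratic in $\varepsilon_t$ is conditionally sub-exponential with constant $C$. The rest is conditionally sub-Gaussian with variance proxy $C(1+\nu_t^4+\nu_t'^4)$.

Stop just before either of the predictable sums $\sum\nu_t^4$ and $\sum\nu_t'^4$ exceeds $T/2$. This changes nothing on $\mathcal D$ and bounds the total variance proxy by $CT$. The martingale Chernoff bound, applied to the two parts, gives the first claim. Orthogonality of martingale differences gives the second. ∎

**Lemma 3.** *The functions described in (2) and (3) exist, with constants depending only on $L,b,r$. The polynomials in (3) do not depend on $r$.*

*Proof.* Let $\varphi_1,\dots,\varphi_M$ be distinct Gaussian densities. We first show that $\sum_lf_l\varphi_l=0$, with polynomials $f_l$, forces every $f_l=0$. Restrict to a line on which the non-zero $f_l$ remain non-zero and every $\log(\varphi_l/\varphi_m)$, $l\neq m$, remains non-constant. Divide by $\varphi_1$ and differentiate until $f_1$ disappears. Each other non-zero term remains a non-zero polynomial times $\varphi_l/\varphi_1$. Induction on $M$ proves the assertion.

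Let $\psi=(\psi_1,\dots,\psi_J)^\top$ list the first $J$ Hermite functions on $\mathbb R^n$. They are bounded and Lipschitz, and the full sequence is complete in $L^2$. Form the matrix $\Psi(\theta)$ with entries $E_{\vartheta_l}[Y^a\psi_j(Y)]$. Its rows are indexed by $l$ and the multi-indices $a$ of degree at most $r+2$, and its columns by $j$.

By the independence just shown, each $\theta\in\mathcal K_{2b}$ has a $J$ for which $\Psi(\theta)$ has full row rank. Full rank is an open condition and $\mathcal K_{2b}$ is compact, so one $J$ serves throughout. Let $s_m(\theta)$ have entries $1(l=m)E_{\vartheta_l}Y^a$, and define
$$h(\theta)=\min\Big\{1,\ \big(2-\max_m\|\mu_m\|/b\big)_+,\ \big(2b\min_{m\ne l}|\vartheta_m-\vartheta_l|-1\big)_+\Big\},$$
$$w_m(y;\theta)=h(\theta)\,\psi(y)^\top\Psi^\top(\Psi\Psi^\top)^{-1}s_m(\theta),$$
with $w_m=0$ outside $\mathcal K_{2b}$. The matrix factors are smooth near $\mathcal K_{2b}$, and $h$ is Lipschitz and vanishes outside it. Thus $w_m$ is bounded and Lipschitz in $(y,\theta)$. By construction, $w_m-h1(l=m)$ is orthogonal under $\vartheta_l$ to every polynomial of degree at most $r+2$.

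If $|\vartheta-\vartheta_l|\ge1$, then (2) follows from boundedness. Otherwise, keep the integrand in (2) fixed and let $F(u)$ be its mean under $\vartheta_l+u(\vartheta-\vartheta_l)$, for $0\le u\le1$. The $j$th derivative of this density in $u$ is the density times a polynomial of degree at most $2j$ in the centered variable, with coefficients $O(|\vartheta-\vartheta_l|^j)$. Therefore $F(0)=F'(0)=0$ and $|F''|\le C|\vartheta-\vartheta_l|^2$, which proves (2).

For (3), repeat the construction with $r=0$ and with monomials in place of Hermite functions. Full rank again holds for large $J$. Indeed, $\sum_lf_l\varphi_l$ has an entire Fourier transform, so it vanishes if all its moments do. Put
$$h^\circ=\det(\Psi\Psi^\top),\qquad g_m=\psi^\top\Psi^\top\operatorname{adj}(\Psi\Psi^\top)s_m.$$
These are polynomials, $h^\circ\ge0$ everywhere, and $h^\circ\ge c$ on $\mathcal K_b$. The polynomial $E_\vartheta g_m-h^\circ1(l=m)$ vanishes together with its $\vartheta$-gradient at $\vartheta=\vartheta_l$. Taylor's formula gives (3). ∎

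The next lemma adapts the analysis of forward selection in Shalev-Shwartz, Srebro and Zhang (2010). The matrix $\Gamma$ may be indefinite, which matters because the weights are signed.

**Lemma 4.** *Given $0<c_1\le1\le C_1$, every sufficiently large integer $N_0$ has the following property. Suppose $c_1\le v^\top\Gamma v\le C_1$ on $\mathcal U_{Nk}$, where $N=N_0+2$. If $a^*$ is $k$-sparse and $\|a^*\|\le L$, then*
$$\|\mathrm{FIT}(\Gamma,s)-a^*\|\le C'\|s-\Gamma a^*\|_{(k)}+L/T,$$
*where $C'$ depends only on $c_1,C_1,N_0$.*

*Proof.* Put $F(a)=\frac12a^\top\Gamma a-s^\top a$ and $\chi=\|s-\Gamma a^*\|_{(k)}$. The residual $s^J=s-\Gamma a^J$ vanishes on $J$, so
$$F(a^J)-F(a^*)\le\sqrt k\,\|s^J\|_\infty\|a^J-a^*\|-\tfrac{c_1}2\|a^J-a^*\|^2\le\frac{k\|s^J\|_\infty^2}{2c_1}.$$
A forward step lowers $F$ by at least $\|s^J\|^2_\infty/(2C_1)$. The steps of one round therefore multiply $\{F-F(a^*)\}_+$ by at most $\kappa=\exp(-N_0c_1/C_1)$.

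Let $x$ be the error at the start of a round and $x'$ the error just before truncation. Expanding $F$ around $a^*$ gives
$$\tfrac{c_1}2x'^2-\sqrt N\chi x'\le\kappa C_1(x+\chi)^2.$$
Hence $x'\le2\sqrt N\chi/c_1+\sqrt{2\kappa C_1/c_1}\,(x+\chi)$. Truncation at most doubles the error. For large $N_0$, the round thus ends with error at most $x/2+C'\chi/2$. Iterating proves the lemma. ∎

For a candidate $\beta$, let $\operatorname{def}_H(\beta)$ be the largest distance from a component of $\beta^*$ to the nearest component of $\beta$.

**Lemma 5.** *For each $\eta\in(0,1)$, one can choose $\tau$, $\eta'\in(0,\eta)$, the functions $G$, and a grid with the following properties. The grid consists of all lists of at most $L$ components from a finite set, and every true component is within $\eta'/2$ of this set. The grid has at most $\exp\{C_\eta\min(k,R^2)\ell\}$ members. Whp, for all blocks $H$ and grid candidates $\beta$,*
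$$\operatorname{def}_H(\beta)\le\eta'\ \Longrightarrow\ \beta\text{ is accepted}\ \Longrightarrow\ \operatorname{def}_H(\beta)\le\eta .$$

*Proof.* Grid components will have rows of norm at most $L$. By Lemma 1(c) and Markov's inequality, there is $b_0$ such that, for any two candidates with such rows, all means have norm at most $b_0$ outside a fraction $1/(4L)$ of dates. Let $1_t$ indicate the remaining dates, and let $\vartheta_t^*$ be entry $S_t$ of $\theta_t(\beta^*)$.

If two components are at distance above $\eta$, then either their covariances differ by $\eta/2$ or some pair of corresponding rows differs by $\eta/(2\sqrt n)$. Apply Lemma 1(c) with $\kappa=1/(4L^2)$ to these row differences. Together with (A3)(i), this gives
$$
\operatorname{def}_H(\beta)>\eta\ \Longrightarrow\ \langle1_t\operatorname{dist}(\vartheta_t^*,\theta_t(\beta))\rangle\ge c\eta=:7\tau . \tag{5}
$$

For a given pair $(\theta,\theta')$, the independence proved in Lemma 3 yields a finite combination of Hermite functions that satisfies (4) with zero error. The same function satisfies (4) in a neighborhood of the pair. By compactness, finitely many functions cover all pairs with means bounded by $b_0$. Let $G$ be the first one that satisfies (4). Then $|G|\le C_\tau$. The usual total variation bound between Gaussians shows that $\vartheta\mapsto E_\vartheta G$ is Lipschitz, with a constant depending only on $\tau$ and $L$.

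To build the grid, note that keeping the $s$ largest entries of a true row incurs error at most $R/\sqrt s$, and no error if $s\ge k$. Nets of constant mesh for the $s$-sparse rows and for $\mathcal V$, with $s=\min(k,\lceil CR^2/\eta'^2\rceil)$, give the stated size. By Azuma's inequality and a union bound, whp every test average is within $\tau$ of $\langle E_{\vartheta_t^*}G\rangle$.

Suppose $\operatorname{def}_H(\beta)\le\eta'$. By Lemma 1(c), the average distance from $\vartheta_t^*$ to the nearest entry of $\theta_t(\beta)$ is at most $C\eta'$. By (4), every test average is at most $2\tau+C'_\tau\eta'$.

Suppose instead that $\operatorname{def}_H(\beta)>\eta$, and take $\beta'$ within $\eta'$ of $\beta^*$. By (4) and (5), its test average is at least $7\tau-2\tau-C'_\tau\eta'$. Choosing $\eta'\le\tau/C'_\tau$ proves both implications. ∎

### A.1 Proof of Proposition 1

**Choice of the block.** Take $\eta=1/(3L)$ in Lemma 5 and put $\sigma=\eta'/2$. Every block has an accepted candidate with $M$ components. By (A3)(ii), some block has separation at least $1/L$, because two equations for each pair of regimes suffice. On that block, no component can be within $\eta$ of two true components. Hence $\hat M=M$.

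If a block has separation at most $\sigma$, delete one of its two closest components and round the others to the grid. This gives an accepted candidate with $M-1$ components. The chosen block therefore has separation above $\sigma$. If $\eta_0\le\sigma/4$, Step 2 returns, after relabeling, a candidate with $\|\beta-\beta^*\|\le\eta_0$.

**Weighted moments.** The bounds in this part are uniform over $m$, over blocks with separation above $\sigma$, and over candidates with $\|\beta-\beta^*\|\le\sigma/4$. Write
$$h_t=h(\theta_t(\beta))1(S_t=m),\qquad \Delta_t=|\theta_t(\beta)-\theta_t(\beta^*)|,\qquad \omega_t=y_t-\Phi(m)z_t.$$
Lemma 1(c) gives $\langle\Delta^4\rangle\le C\|\beta-\beta^*\|^4$.

The components of $\beta$ are at least $\sigma/2$ apart. As in the proof of Lemma 5, we can therefore fix $b$ so that $\theta_t(\beta)\in\mathcal K_b$ outside a fraction $1/(4L)$ of each half. Then $h_t=1$ on at least a fraction $3/(4L)$ of each half. Another use of Lemma 1(c) gives
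$$
\langle h\rangle\ge c,\qquad c\le\langle h(v^\top z)^2\rangle\le C\quad(v\in\mathcal U_{Nk}), \tag{6}
$$
with constants that do not depend on $N$.

Let $X_t,X'_t$ be as in Lemma 2. Given $\mathcal F_{t-1}$ and $y_{t,H}$, the mean of $X_tX'_t$ is a quadratic polynomial in $\varepsilon_{t,H}$. Its coefficients are at most $C(1+|\nu_t|)(1+|\nu'_t|)$. So (2), with $l=S_t$, gives
$$
|E_{t-1}[(w_t-h_t)X_tX'_t]|\le C\Delta_t^2(1+|\nu_t|)(1+|\nu'_t|). \tag{7}
$$
If $\langle\nu^4\rangle,\langle\nu'^4\rangle\le C$, Hölder's inequality bounds the average of the right side by $C\|\beta-\beta^*\|^2$.

Now let $\mathbf X_t=(1,z_t^\top,\omega_t^\top)^\top$ and
$$\mathbf E(\beta)=\langle w\mathbf X\mathbf X^\top\rangle-\langle hE_{t-1}\mathbf X\mathbf X^\top\rangle.$$
We claim that whp
$$
\|\mathbf E(\beta)\|_{(k)}\le C\chi,\qquad \chi:=\delta+\|\beta-\beta^*\|^2. \tag{8}
$$
For $u\in\mathcal U_k$, the variable $u^\top\mathbf X_t$ has the form in Lemma 2, with $\langle\nu^4\rangle\le C$ by Lemma 1(c). Apply Lemma 2 with $x=Ck\ell$, and take a union bound over blocks, labelings, $1/4$-nets for $u,v$ on each support, and a $T^{-2}$-net for $\beta$. Adding the bias from (7) proves (8) on the net.

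Rounding $\beta$ to the net changes $w_t$ and $h_t$ by at most $CT^{-7/4}$. Also, whp $\max_t\|\varepsilon_t\|_\infty\le C\sqrt\ell$, so that $\langle(u^\top\mathbf X)^2\rangle\le Ck\ell$ on $\mathcal U_k$. The rounding error is thus $o(1/T)$, and (8) follows.

**Iteration.** The matrix $\langle hE_{t-1}\mathbf X\mathbf X^\top\rangle$ has $(z,\omega)$ block zero and $(\omega,\omega)$ block $\langle h\rangle\Sigma(m)$. Fix $N_0$ as in Lemma 4, allowing a factor of two on the bounds in (6) and on $[1/L,L]$. We have $|v^\top\mathbf Ev|\le N\|\mathbf E\|_{(k)}$ on $\mathcal U_{Nk}$. For small $\eta_0$ and $\|\beta-\beta^*\|\le\eta_0$, it follows that $\langle w\rangle\ge c$ and that Lemma 4 applies to $\langle wzz^\top\rangle$.

The residual at the true row is $\langle wz\omega_i\rangle$, which is part of a column of $\mathbf E$. Hence
$$\max_i\|\tilde\Phi_i(m)-\Phi_i(m)\|\le C\chi.$$
Expanding $\tilde\omega_i\tilde\omega_j$ and using (6) and (8) then gives
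$$
\tilde\Sigma(m)-\Sigma(m)=E_1+E_2,\qquad \|E_1\|_{(k)}\le C\chi,\qquad \max_{i,j}|(E_2)_{ij}|\le C\chi^2, \tag{9}
$$
where $E_1=\langle w\omega\omega^\top\rangle/\langle w\rangle-\Sigma(m)$.

Projection on the convex set $\mathcal V$ does not increase the error. An update therefore turns an error $x\le\eta_0$ into an error of at most $C_2(\delta+x^2)$, where $C_2$ does not depend on $\eta_0$. Take $\eta_0\le1/(2C_2)$. For large $T$ the iterates stay within $\eta_0$ of $\beta^*$, and after $\lceil\log_2T\rceil$ updates they are within $C\delta$. In the last update $\chi\le C\delta$. This proves the bounds for $\tilde\beta$ and $\tilde\Phi$.

Finally, $k\delta^2\to0$, so (9) gives $1/(2L)\le v^\top\tilde\Sigma(m)v\le2L$ on $\mathcal U_{Nk}$. By (9) and (A5),
$$\|e_i-\tilde\Sigma(m)q_i(m)\|_{(k)}\le C\delta+C\sqrt kR\delta^2\le C\delta .$$
Lemma 4 gives the bound for $\tilde q_i(m)$. ∎

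### A.2 Proof of Theorem 1

The event in Proposition 1 and the relabeling are determined by the first half of the data. We work on this event, and set all second-half summands to zero off it. Averages now refer to the second half, and $h_t,\Delta_t$ are evaluated at $\tilde\beta$. Bounds (6) and (7) continue to hold.

**The instruments.** We show that whp, for all $m$ and $j$,
$$
c\le\langle w\iota z_j\rangle\le C,\qquad \max_{l\ne j}|\langle w\iota z_l\rangle|\le C/\rho . \tag{10}
$$
We use the exponential weights argument of Freund and Schapire (1997). Put $a=\sqrt{p/T}$. By Lemma 1(c), whp $|w_t\iota_tu^\top z_t|\le C\sqrt\ell$ for all $t$ and $u\in\mathcal A_j$. Along one residue class, Hoeffding's lemma bounds the increase of $\log\sum_u\exp(au^\top I_t)$ due to date $t$ by
$$a\,w_t\iota_t\gamma_t^\top z_t/\rho+Ca^2\ell.$$
The initial value is at most $\log2D$. Summing over dates and over the $p+1$ classes gives
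$$\max_{u\in\mathcal A_j}u^\top\langle w\iota z\rangle\le\langle w\iota\gamma^\top z\rangle/\rho+C\ell\sqrt{p/T}.$$
Put $\nu_t=|z_{tj}-\gamma_t^\top z_t|$, so that $\iota_t\gamma_t^\top z_t=\iota_tz_{tj}-\nu_t$. By the choice of $\rho$,
$$
\rho\max_{l\ne j}|\langle w\iota z_l\rangle|+\langle w\nu\rangle\le\langle w\iota z_j\rangle+Cc_* . \tag{11}
$$

The variable $\nu_t$ is $\mathcal F_{t-1}$-measurable, and whp it is at most $C\rho\sqrt\ell$. Lemma 2 with $x=C\ell$, together with (7), gives
$$|\langle w\nu\rangle-\langle h\nu\rangle|\le C\rho\sqrt\ell\,(\sqrt{\ell/T}+\delta^2)\le Cc_* .$$
The vector $e_j-\gamma_t$ is $\mathcal F_{t-p-1}$-measurable, and its $j$th entry is one. Since $h_t=1$ on a fraction $3/(4L)$ of dates, Lemma 1(b) gives $\langle h\nu\rangle\ge c$, simultaneously for all $m$ and $j$. This constant does not depend on $c_*$. Also $|\langle w\iota z_j\rangle|\le C$ by Lemma 1(c). For small $c_*$, (11) now implies (10).

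**The coefficients.** Step 5 gives the identity
$$\langle w\iota z_j\rangle(\check\Phi_{ij}-\Phi_{ij})=\langle w\iota\omega_i\rangle+\sum_{l\ne j}\langle w\iota z_l\rangle(\Phi_{il}-\tilde\Phi_{il}).$$
The last sum is at most $C\sqrt k\delta/\rho\le C\sqrt p\,k\ell^{3/2}/T=o(T^{-1/2})$ in absolute value. Since $h_tE_{t-1}\omega_{ti}=0$, (7) gives $\langle|E_{t-1}w\iota\omega_i|\rangle\le C\delta^2$. Thus whp, uniformly in $(m,i,j)$,
$$
\langle w\iota z_j\rangle(\check\Phi_{ij}-\Phi_{ij})=\langle\zeta\rangle+o(T^{-1/2}),\qquad \zeta_t=w_t\iota_t\omega_{ti}-E_{t-1}w_t\iota_t\omega_{ti}. \tag{12}
$$

**The precision matrices.** Put $X_{ti}=\tilde q_i^\top\tilde\omega_t$ and $s_{ij}=\tilde q_i^\top\Sigma(m)\tilde q_j$. Since $\Sigma(m)q_i=e_i$,
$$\check Q_{ij}-Q_{ij}=-(\tilde q_i-q_i)^\top\Sigma(m)(\tilde q_j-q_j)-\frac{\langle w(X_iX_j-s_{ij})\rangle}{\langle w\rangle}.$$
The first term is $O(\delta^2)$. By Lemma 2, (6) and (7), whp $\langle w\rangle\ge c$. We have $X_{ti}=\nu_{ti}+\tilde q_i^\top\varepsilon_t$, where
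$$\nu_{ti}=\tilde q_i^\top\{\Phi(S_t)-\Phi(m)\}z_t+\tilde q_i^\top\{\Phi(m)-\tilde\Phi(m)\}z_t.$$
Use the norm $\langle(\cdot)^4\rangle^{1/4}$. By Lemma 1(c), the first part has norm at most $C$, and it vanishes when $S_t=m$. The second has norm at most $C\|\tilde q_i\|_1\delta\le CR\delta$.

By (7), the average conditional mean of $w_t(X_{ti}X_{tj}-s_{ij})$ is therefore
$$\langle h\nu_i\nu_j\rangle+O(\delta^2)=O(R^2\delta^2)=o(T^{-1/2}).$$
The centered summands are sums of two terms covered by Lemma 2.

**Proof of parts 1–3.** Let $\check\phi$ collect the estimates from Step 5. We have shown that, on an event of probability tending to one,
$$|\check\phi_j-\phi^*_j|\le C|\langle\zeta^{(j)}\rangle|+T^{-1/2}\quad\text{for every coordinate }j.$$
On this event each $\langle\zeta^{(j)}\rangle$ obeys the two bounds of Lemma 2, up to constants.

The tail bound with $x=C\ell$ gives $\|\check\phi-\phi^*\|_\infty\le\lambda$ whp, if $C_*$ is large. Thresholding then removes all null entries and leaves an error of at most $2\lambda$. Each estimated precision matrix is symmetric and has spectral error at most $2k\lambda\to0$. This proves part 3.

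Under (A6), $|\check\phi_j|\ge4\lambda$ for $j\in\mathcal S_0$, so these entries are unchanged by thresholding. This proves part 2. Summing the second-moment bound of Lemma 2 over $J\cap\mathcal S_0$ and applying Markov's inequality proves part 1.

**Proof of part 4.** Write $\theta_t=\theta_t(\tilde\beta)$, $g_t=g_l(y_{t,H};\theta_t)$ and $h^\circ_t=h^\circ(\theta_t)$. We have
$$\Delta_t\le C\delta(1+\sqrt k\|z_t\|_\infty),\qquad |\theta_t(\beta^*)|\le C+C\max_{i,m}|\Phi_i(m)z_t|.$$
Since $\delta\sqrt{k\ell}\to0$, Lemma 1(a) shows that every fixed moment of $|\theta_t|$ and $\|y_{t,H}\|$ is bounded by a constant times a power of $\log2d$. Below, $\Pi_t$ denotes variables with $\|\Pi_t\|_{L^2}\le\Lambda:=C(\log2d)^C$.

By (A4), $W_t$ is Gaussian given $\mathcal F_{t-1}$, with bounded covariance. The list $\theta_{t+1}$ is affine in $W_t$. Hence $E(h^\circ_{t+1}\mid\mathcal F_{t-1},y_{t,H})$ is a polynomial in $\varepsilon_{t,H}$ of degree at most $r$, with coefficients at most $C(1+|E_{t-1}\theta_{t+1}|)^r$. By (2) and (3),
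$$
|E_{t-1}[(w_t-h_t)h^\circ_{t+1}]|\le\Delta_t^2\Pi_t,\qquad |E_tg_{t+1}-h^\circ_{t+1}1(S_{t+1}=l)|\le\Delta_{t+1}^2\Pi_t. \tag{13}
$$
Because $h_t(p_{S_t\to l}-p_{m\to l})=0$,
$$
\begin{aligned}
w_t(g_{t+1}-p_{m\to l}h^\circ_{t+1})={}&w_t\{g_{t+1}-h^\circ_{t+1}1(S_{t+1}=l)\}\\
&+w_th^\circ_{t+1}\{1(S_{t+1}=l)-p_{S_t\to l}\}\\
&+(w_t-h_t)h^\circ_{t+1}(p_{S_t\to l}-p_{m\to l}).
\end{aligned}
$$
The second term is a martingale difference for the filtration generated by $(W_s,S_s)$. The other two are martingale differences up to the conditional means bounded in (13). The averages of those means are at most $C\langle\Delta^4\rangle^{1/2}\langle\Pi^2\rangle^{1/2}=O_p(\Lambda\delta^2)$. All three terms have $L^2$ norm $O(\Lambda)$, so the left side has average $O_p(\Lambda/\sqrt T)$.

In the same way, the average in the denominator is $\langle h_th^\circ_{t+1}\rangle+O_p(\Lambda/\sqrt T)$. The conditions $S_t=m$ and $\theta_t,\theta_{t+1}\in\mathcal K_b$ hold together on at least a fraction $1/(2L)-o(1)$ of dates. Hence $\langle h_th^\circ_{t+1}\rangle\ge c$. This proves part 4 along subsequences on which $\Lambda/\sqrt T\to0$. Along subsequences on which this ratio is bounded below, the claim follows from the projection on the simplex.

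**Running time.** There are at most $d^n$ blocks and $(DT)^{CR^2}$ pairs of grid candidates. The functions $w_m,g_m,G$ involve a bounded number of Gaussian integrals that have closed forms. All remaining steps are polynomial in $D$ and $T$. ∎

### A.3 Proof of Theorem 2

Put $\bar\zeta_t=\zeta_t/\sqrt{T/2}$, with $\zeta_t$ from (12). Since $w_t$ is bounded, Lemma 1(a) gives $E\bar\zeta_t^4\le C/T^2$. Whp $\max_t\Delta_t\le CT^{1/4}\delta\to0$ and $\langle(\tilde\omega_i-\omega_i)^2\rangle\le C\delta^2$. Using (7), (12) and $\iota_t^2=1$, we obtain
$$
Z=\sum_t\bar\zeta_t+o_p(1),\qquad \hat v=\langle w^2\omega_i^2\rangle+o_p(1)=\sum_t\bar\zeta_t^2+o_p(1). \tag{14}
$$
Both $Z$ and $\hat v$ are $O_p(1)$. With (10), this gives the claim on the length of the interval.

**Coverage.** We use the mixture method of Robbins (1970). Let $\zeta'_t$ be $\bar\zeta_t1(|\bar\zeta_t|\le T^{-1/8})$ minus its conditional mean. Then $\sum_tE(\bar\zeta_t-\zeta'_t)^2\le CT^{-3/4}$, so (14) also holds with $\zeta'_t$.

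Fix $U>0$. For large $T$ and $|u|\le U$, the product $\prod_t(1+u\zeta'_t)$ is non-negative with mean one. Uniformly in such $u$, it equals $\exp\{uZ-u^2\hat v/2+o_p(1)\}$. Integrate against the standard normal density on $[-U,U]$ and apply Markov's inequality. Since $Z$ is tight, we may then let $U\to\infty$, which gives
$$\limsup_T P\Big[(1+\hat v)^{-1/2}\exp\Big\{\frac{Z^2}{2(1+\hat v)}\Big\}>\frac1\alpha\Big]\le\alpha .$$
This is the first assertion.

**Normality.** Assume (A4)(ii) and condition on the regime path. For a fixed block and ordering of the regimes, let
$$F_H=\langle w_m(y_{t,H};\theta_t(\beta^*))^2\omega_i^2\rangle.$$
Regard it as a function of the standardized Gaussian data. Since $w_m$ is bounded and Lipschitz,
$$\|\nabla F_H\|^2\le CpT^{-1}\langle1+\omega_i^4\rangle.$$
The argument of Lemma 1(a) gives $\|\langle\omega_i^4\rangle^{1/2}\|_{L^s}\le C(1+ps/\sqrt T)$.

For locally Lipschitz functions of a standard Gaussian vector and $s\ge2$, one has $\|F-EF\|_{L^s}\le C\sqrt s\,\|\nabla F\|_{L^s}$ (Pisier, 1986). Take $s=C\ell$ and apply Markov's inequality and a union bound. Whp every $F_H$ is within $C\sqrt{p\ell/T}$ of its conditional mean $\sigma_H^2$. As $\max_t\Delta_t\to0$, the chosen block satisfies $\hat v=\sigma_H^2+o_p(1)$. For that block, $\sigma_H$ is $\mathcal F_{T/2}$-measurable.

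By Lemma 2, (6) and (7), whp $\langle w\omega_i^2\rangle\ge c$ and $\langle\omega_i^2\rangle\le C$. The Cauchy–Schwarz inequality then gives $\sigma_H\ge c'$ whp.

The variables $\bar\zeta_t/\max(\sigma_H,c')$ form a martingale difference array. Their sum of squares tends to one in probability, and their largest square tends to zero in mean. These conditions imply that their sum converges to $N(0,1)$ (Hall and Heyde, 1980, Theorem 3.2). The claim follows from (14). ∎

### A.4 Proof of Proposition 2

Take $y_0\sim N(0,I)$. In parts 1 and 2, let $\Sigma(1)=I$, $\Sigma(2)=2I$ and $\Phi(2)=0$, and reveal the regime path. An estimator up to relabeling yields an estimator of $\Phi(1)$, by adding its two coefficient matrices.

**Part 1.** Let $\Phi(1)$ be supported in its upper right $d/2\times d/2$ block, on a fixed pattern with $k$ positions in each row and column of that block. Give these entries the values $1/(2k)\pm1/(4\sqrt T)$, with independent uniform signs. Under (A5), all the other conditions hold for large $T$, and $K_T^*\asymp dk$.

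Changing one sign produces Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality, any estimator misses each sign with probability at least $1/4$. It therefore misses at least one eighth of the signs with probability at least $1/8$. On that event its squared error is at least $cK_T^*/T$.

**Part 2.** Let $\Phi(1)=ae_1e_j^\top$, with $j\in\{2,\dots,d\}$ and $a=c\sqrt{\ell/T}$. The divergence of each model from the one with $a=0$ is at most $Ta^2\le2c^2\log d$. For small $c$, Fano's inequality shows that $j$ cannot be found with probability tending to one.

**Part 3.** Let $d=T^4+2$ and $u=T^{-7/4}$. For signs $s_3,\dots,s_d$, put
$$\Sigma(m)=\operatorname{diag}\big(1,1,(1+(-1)^ms_iu)_{i\ge3}\big),\qquad \Phi(m)=(-1)^mae_1e_2^\top,$$
where $a=0$ or $a=T^{-1/3}$. The distance between the regimes is of order $u\sqrt d\to\infty$, and all conditions except (A3)(ii) hold.

Draw the signs independently and uniformly. Given the path, the $\chi^2$ divergence of one coordinate $i\ge3$ from standard white noise is
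$$\tfrac12\{(1-u^2)^{-T/2}+(1+u^2)^{-T/2}\}-1=O(T^2u^4).$$
Since $dT^2u^4\to0$, these coordinates can be replaced by independent white noise at a total variation cost of $o(1)$.

For the first two coordinates, the Kullback–Leibler divergence of the model with $a=T^{-1/3}$ from the one with $a=0$ is at most
$$\sum_tE\log\cosh(a^2y_{t-1,2}^2)\le\tfrac32Ta^4\to0 .$$
The two supports therefore cannot be distinguished. ∎
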